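\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\newcommand{\key}[1]{\textbf{#1}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AC}{\mathrm{AC}^0}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\back}{back}

\title{Hierarchy without Counting:\\ A Dichotomy for Hard Attention on Typical Bracketed Sentences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hard attention transformers of fixed size cannot match nested brackets in the worst case. We ask how large they must be to do so on typical sentences. We consider probabilistic grammars that enclose each constituent in brackets and show its label on the opening bracket. We assume the grammar is irreducible, aperiodic, branching and critical, with exponential tails on rule lengths. For this class we prove a dichotomy. If the way a constituent continues after a subconstituent depends statistically on how it began, then $O(\log\log n)$ layers with one head, or four layers with polylogarithmically many heads, recover the entire tree of a random sentence of length $n$ with probability $1-o(1)$. Otherwise, $\Omega(\log n/\log\log n)$ layers are necessary even with polylogarithmically many heads, but the tree is then not needed to predict anything except the end of the sentence. Every grammar in the class with finitely many rules is on the easy side. As a consequence, two bracket types are easier than one. Some $\AC$ sublanguage of \textsc{2Dyck} contains almost all of its words, whose nesting depth is of order $\sqrt n$, whereas every $\AC$ sublanguage of \textsc{1Dyck} contains almost none.
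\end{abstract}

\section{Introduction}

Transformers model natural language and program code well, and both are hierarchically structured. Yet Hahn (2020) proved that a fixed hard attention transformer cannot recognize \textsc{2Dyck}, the language of well-nested strings over two types of brackets. He closed by asking why this limitation does so little harm, and suggested as one reason that language makes only restricted use of recursion. Later work developed this explanation by showing that self-attention can process brackets of bounded depth (Yao et al., 2021).

In this work, we give a different explanation, which places no bound on recursion. Hahn's proof uses only one of the two bracket types, and the difficulty it exposes is that of \key{counting}. On a typical word of \textsc{2Dyck}, long-range counting can be avoided. Suppose that the first few unmatched opening brackets from position $i$ onwards mirror the last few unmatched closing brackets up to position $j$. If a few times $\log n$ brackets agree in this way, coincidence is very unlikely, and one can conclude that $i$ and $j$ are partners without reading what lies between. Finding such agreement is a lookup by content, which attention performs in one step.

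We determine exactly when lookups can replace counting. Our setting is a class of bracketed probabilistic grammars with visible labels, subject to standard regularity conditions. We call a grammar \key{cued} if the rest of a constituent, after one of its subconstituents, depends statistically on how the constituent began. Otherwise we call it \key{flat}. For random sentences of length $n$, we show the following.

\begin{itemize}
\item For a cued grammar, the whole tree can be recovered with probability $1-n^{-\Omega(\log n)}$. This can be done by a causal transformer with one head and $O(\log\log n)$ layers, by an unmasked transformer with four layers and polylogarithmically many heads, or by an $\AC$ circuit. The dependence may be arbitrarily weak, and closing brackets need not carry labels.
\item For a flat grammar, no $\AC$ circuit recovers the tree with probability above $1/n$, and transformers with polylogarithmically many heads need $\Omega(\log n/\log\log n)$ layers to do so.
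\end{itemize}

The cued grammars include \textsc{2Dyck}. They also cover every irreducible, aperiodic, branching PCFG whose trees are written in treebank notation. The flat grammars include \textsc{1Dyck}, and they behave as Markov chains until the sentence ends. Thus, for \emph{every} grammar in the class, $O(\log\log n)$ layers compute the exact next-symbol distribution at all points inside a typical sentence. We also show that this depth is optimal for causal parsing of \textsc{2Dyck} with a constant number of heads, up to a factor of $O(\log\log\log n)$.

Section~\ref{sec:related} reviews related work. Sections~\ref{sec:model} and~\ref{sec:grammars} define transformers and grammars. We treat cued grammars in Section~\ref{sec:cued} and flat grammars in Section~\ref{sec:flat}, and discuss the results in Section~\ref{sec:discussion}.

\section{Related Work}\label{sec:related}

\paragraph{Prior Work on Self-Attention}
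Hao et al.\ (2022) extended Hahn's results by showing that fixed hard attention transformers recognize only languages in $\AC$, the class defined by Boolean circuits of constant depth and polynomial size. Barcel\'o et al.\ (2024) showed that the inclusion is strict. These results exclude \textsc{2Dyck} in the worst case, but do not address its typical words.

The closest positive result is that of Yao et al.\ (2021), who process brackets of depth $D$ with $D+1$ layers of hard attention. A random Dyck word has depth of order $\sqrt n$ (de Bruijn et al., 1972), so this construction needs polynomially many layers in our setting. Nandakumar et al.\ (2026) likewise study grammars of bounded depth. Models that can count are in a different position. Dyck languages have constant-depth threshold circuits (Barrington and Corbett, 1989), and Yao et al.\ also give a soft attention construction that computes depths by averaging. With averaging attention, $O(\log n)$ layers and polynomial padding, transformers recognize all context-free languages (Jerad et al., 2026). Our constructions use neither averaging nor padding.

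\paragraph{Parsing and Random Structures}
Brackets can be matched in logarithmic parallel time (Bar-On and Vishkin, 1985), while counting requires time $\Omega(\log n/\log\log n)$ even with polynomially many processors and concurrent writes (Beame and H\aa stad, 1989). Our lower bounds use the method of the latter paper and of H\aa stad (1986). Average-case parsing has been studied for hypercube networks (Pitsch and Sch\"omer, 1991) and for sequential time on uniformly random strings (Inaba, 2026). Parley et al.\ (2026) study how networks learn grammars of uniform depth from local statistics. We are not aware of earlier constant-depth or doubly logarithmic bounds for parsing typical deeply nested sentences without long-range counting.

Two of our tools come from probability theory. The idea that a random structure can be rebuilt because its small neighborhoods are unique is that of shotgun assembly (Mossel and Ross, 2019). The Markov chain describing a path in a random tree is the spine of Kurtz et al.\ (1997). What is particular to our setting is that the two sides of a path are seen separately and may be only weakly correlated.

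\section{Self-Attention}\label{sec:model}

We use the hard attention model of Hahn (2020). On input $x_1\dots x_n$, the activation $y_i^{(0)}$ is a function of $x_i$ and $i$. There are $L$ \key{layers} with $H$ \key{heads} each. In layer $k$, head $h$ at position $i$ selects the position $j$ maximizing
\[
f^{att}_{k,h}\big(y_i^{(k-1)},y_j^{(k-1)}\big),
\]
with ties resolved to the left, and returns $b_{i,k,h}=y_j^{(k-1)}$. In a \key{causal} transformer, only positions $j\le i$ compete. The new activation is
\[
y_i^{(k)}=f^{act}_k\big(y_i^{(k-1)},b_{i,k,1},\dots,b_{i,k,H}\big).
\]
The output at position $i$ is a function of $y_i^{(L)}$, and acceptance is decided at the last position.

Unless stated otherwise, all these functions are arbitrary. They may depend on $n$, as may $L$ and $H$. There are no padding symbols or intermediate decoding steps. Logarithms are to base 2, and implied constants may depend on the grammar.

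\section{Bracketed Grammars}\label{sec:grammars}

A \key{bracketed grammar} has finite sets of labels, words and closing brackets. Each label $A$ has its own opening bracket $(_A$. Rules have the form
\[
A\to (_A\ \alpha\ c,
\]
where $\alpha$ is a string of labels and words and $c$ is a closing bracket. Each label has a probability distribution on its rules, and we list only rules of positive probability. There may be infinitely many. A sentence is generated by expanding a start label $S$. The nodes of its tree are the expanded labels, and the string derived from a node is its \key{constituent}.

Let $M(A,B)$ be the expected number of occurrences of $B$ in the string $\alpha$ of a rule for $A$.

\begin{defin}
A bracketed grammar is \key{admissible} if
\begin{enumerate}
\item[(A1)] it is irreducible and aperiodic: some power of $M$ has only positive entries;
\item[(A2)] it is branching: in some rule, $\alpha$ contains at least two occurrences of labels;
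\item[(A3)] the length of a random rule has an exponentially decaying tail;
\item[(A4)] it is critical: $M$ has spectral radius $1$.
\end{enumerate}
\end{defin}

By the Perron--Frobenius theorem, we can fix a vector $v$ with $Mv=v$ and all $v_A\ge1$. A \key{random sentence of length $n$} is a sentence conditioned on having $n$ symbols, brackets included. We consider only lengths that occur.

A \key{frame} is a pair $f=(A,\beta B)$, where $B$ is a label and some rule has the form $A\to(_A\,\beta B\,\gamma$. We call $\gamma$, which includes the closing bracket, the \key{continuation}. Let $K(\gamma\mid f)$ be its conditional probability, given that the rule for $A$ begins with $(_A\,\beta B$.

\begin{defin}
A grammar is \key{flat} if $K(\cdot\mid f)$ is the same distribution for all frames $f$. Otherwise it is \key{cued}.
\end{defin}

\paragraph{\textsc{Dyck} Languages}
Take one label per bracket type and no words. Let a node have $j$ children with probability $2^{-j-1}$, with independent uniform labels, and let it end with the closing bracket of its own type. This grammar is admissible. A random sentence of length $n+2$ is a uniformly random Dyck word of length $n$ inside one fixed pair of brackets. Hahn's PCFG for \textsc{2Dyck} gives the same uniform distribution at each length. The grammar for \textsc{2Dyck} is cued, because the closing bracket depends on the frame. The grammar for \textsc{1Dyck} is flat, because the geometric distribution is memoryless.

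\paragraph{Sentence Lengths}
The following estimates are standard. We include the argument in the form we need.

\begin{lemma}\label{lem:length}
In an admissible grammar, with any start label, a sentence is longer than $m$ with probability $O(m^{-1/2})$. Each length $n$ that occurs has probability $\Omega(n^{-3/2})$.
\end{lemma}

\begin{proof}
Following Miermont (2008), cut the tree above every node carrying the start label $S$. The pieces are independent and identically distributed. Let $X$ be the number of pieces directly below a given piece, and let $Y$ be the number of symbols that piece writes. Removing row and column $S$ from $M$ leaves spectral radius below 1, so $X$ and $Y$ have exponential tails. The equation $Mv=v$ gives $\E X=1$, and (A1) and (A2) give $\Prob(X\ge2)>0$.

The pieces thus form a critical branching process with finite positive variance. Such a process has more than $k$ members with probability $O(k^{-1/2})$. Taking $k=\lfloor m/(2\E Y)\rfloor$ and applying Chebyshev's inequality to $Y_1+\dots+Y_k$ proves the first claim.

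By the cycle lemma, the probability of length $n$ is
\[
\sum_{k\ge1}\frac1k\,\Prob\Big(\sum_{i=1}^k(X_i-1,\,Y_i)=(-1,\,n)\Big).
\]
Let $\Lambda$ be the lattice generated by the differences of values of $(X,Y)$. The $k$-th partial sum lies in a fixed coset of $\Lambda$. As $n$ occurs, this coset contains $(-1,n)$ for some $k=k_0$.

If $\Lambda$ has rank 2 and index $h$ in $\mathbb Z^2$, the same holds for all $k\equiv k_0\pmod h$. By the local central limit theorem, each such $k$ within $\sqrt n$ of $n/\E Y$ contributes $\Omega(n^{-2})$. If $\Lambda$ has rank 1, then $Y=\E Y+b(X-1)$ for a constant $b$. In that case $k_0=(n+b)/\E Y$, and the one-dimensional local limit theorem shows that this term is $\Omega(n^{-3/2})$.
\end{proof}

\paragraph{Formalizing Parsing}
Let $\Top(t)$ be the position of the last bracket that is still open after $x_1\dots x_t$, or 0 if there is none. A model \key{parses} a sentence if it outputs $\Top(t)$ at every position $t$. A closing bracket at $t$ has its partner at $\Top(t-1)$, so these outputs specify the whole tree. We call a string \key{balanced} if its brackets are well nested when their types are ignored.

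\begin{lemma}\label{lem:verify}
Suppose a transformer outputs $z_1,\dots,z_n$ on an arbitrary string $x$. Three further causal layers with one head decide whether $x$ is balanced and $z_t=\Top(t)$ for all $t$. They can also check that partners have the same type. An $\AC$ circuit can perform the same tests.
\end{lemma}

\begin{proof}
Put $z_0=0$. Require $z_t=t$ at opening brackets and $z_t=z_{t-1}$ at words. At a closing bracket, require that $i=z_{t-1}$ satisfies $1\le i<t$ and $z_t=z_{i-1}$. Finally, require $z_n=0$. By induction on $t$, these conditions hold exactly when $x$ is balanced and $z=\Top$.

The first layer fetches $z_{t-1}$. In the second, a closing bracket attends to $i$ and obtains $x_i$ and $z_{i-1}$. In the third, the last position attends to a violated condition, if there is one. These lookups and comparisons are also in $\AC$.
\end{proof}

\section{Results for Cued Grammars}\label{sec:cued}

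\begin{thm}\label{thm:cued}
Let a cued admissible grammar be given. For each of the following kinds of model, there is one that parses a random sentence of length $n$ with probability $1-n^{-\Omega(\log n)}$:
\begin{enumerate}
\item[(a)] a causal hard attention transformer with one head, $O(\log\log n)$ layers, and activations of $(\log n)^{O(1)}$ bits;
\item[(b)] an unmasked hard attention transformer with four layers, $(\log n)^{O(1)}$ dot-product heads, and ReLU feedforward networks of size $(\log n)^{O(1)}$;
\item[(c)] a Boolean circuit of constant depth and polynomial size.
\end{enumerate}
\end{thm}

Before proving the theorem, we draw two consequences.

\begin{corollary}\label{cor:dyck}
There are models of kinds (a) and (c) that reject every string outside \textsc{2Dyck} and accept all but an $n^{-\Omega(\log n)}$ fraction of its words of length $n$.
\end{corollary}

\begin{proof}
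Apply the theorem to the \textsc{2Dyck} grammar and check the output with Lemma~\ref{lem:verify}. The fixed outer pair of brackets can be omitted, since the construction below needs it only as a known constant.
\end{proof}

\begin{corollary}\label{cor:pcfg}
Take any PCFG with finitely many rules that satisfies (A1) and (A2), in which every nonterminal derives some string. Write its trees in treebank notation, replacing each rule $A\to\alpha$ by $A\to(_A\,\alpha\,)$ with a single closing bracket. Then the conclusions of Theorem~\ref{thm:cued} hold.
\end{corollary}

\begin{proof}
Let $F_A(z)$ be the generating function for the length of a constituent labeled $A$. These functions solve an irreducible nonlinear polynomial system with nonnegative coefficients. By the Drmota--Lalley--Woods theorem (Flajolet and Sedgewick, 2009, Section VII.6), they have a common radius of convergence $\rho$, they are finite at $\rho$, and the Jacobian of the system has spectral radius 1 there.

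Consider a rule for $A$ that writes $a$ symbols and has children $B_1,\dots,B_j$. Multiply its probability by $\rho^a\prod_iF_{B_i}(\rho)/F_A(\rho)$. The resulting grammar is admissible and has the same distribution at each length.

Now choose a rule with the largest number of children, which is at least two. After its first child, the continuation contains a label with positive probability. After its last child, this probability is zero. So the grammar is cued.
\end{proof}

\paragraph{Proof Idea of the Theorem}
A downward path in the tree shows up in two places in the sentence: where its brackets open, and where they close. The first place reveals the frames along the path, and the second reveals the continuations. We use predictions made from the frames as a key, and the observed continuations as a query. The true key is closer to the query than the key of any path starting at another node.

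This matches the brackets of a node whenever some path from it can be read in two short windows. Large side branches can prevent this, so some nodes remain unmatched. We show that enough nodes are matched that, after skipping over their constituents, every remaining dependency is short.

To make this precise, set
\[
r=\lceil\log^2n\rceil,\qquad d=r^2+1,\qquad W=3d^7.
\]
A \key{path} $\pi=(\nu_0,\dots,\nu_\ell)$ is a sequence of nodes, each a child of the preceding one. Step $t$ splits the rule at $\nu_{t-1}$ just after the child $\nu_t$, giving a frame $f_t(\pi)$ and a continuation $\gamma_t(\pi)$. The \key{left side} of $\pi$ is the substring from the opening bracket of $\nu_0$ to that of $\nu_\ell$. The \key{right side} runs from the closing bracket of $\nu_\ell$ to that of $\nu_0$. A node is \key{anchored} if it starts an $r$-step path whose sides both have length at most $W$.

\begin{lemma}[Cue Lemma]\label{lem:cue}
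For each cued admissible grammar, there are a continuation $\gamma^*$, a rational number $\tau$, and a function $g$ from frames to $[0,1]\cap\mathbb Q$ with finite support, such that the following holds. For paths with equally many steps, let
\[
D(\pi,\pi')=\sum_t\big(\mathbf 1[\gamma_t(\pi)=\gamma^*]-g(f_t(\pi'))\big)^2.
\]
In a random sentence of length $n$, with probability $1-n^{-\Omega(\log n)}$, every $r$-step path has $D(\pi,\pi)\le\tau r$, and every two $r$-step paths starting at different nodes have $D(\pi,\pi')>\tau r$.
\end{lemma}

\begin{lemma}[Skeleton Lemma]\label{lem:skeleton}
In a random sentence of length $n$ from an admissible grammar, the following holds with probability $1-n^{-\Omega(\log n)}$. For every node $\nu$, all but at most $W$ symbols of its constituent lie strictly between the brackets of some anchored proper descendant of $\nu$.
\end{lemma}

These two lemmas imply the theorem.

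\begin{proof}[Proof of Theorem~\ref{thm:cued}]
We describe a procedure that is correct whenever the conclusions of both lemmas hold, and then implement it in three ways.

\emph{Keys and queries.} A substring is the left side of an $r$-step path exactly when its unmatched brackets are $r+1$ opening brackets, including its first and last symbols. The frames of the path can be read from this substring, by contracting complete constituents to their labels. In the same way, right sides can be identified locally and determine the continuations.

If a left side of length at most $W$ ends at a position, it is unique, and that position receives the \key{key} $(g(f_t))_{t\le r}$. It also records the position and label of the first bracket of that side. Each right side of length at most $W$ ending at position $b$ gives $b$ a \key{query} $(\mathbf 1[\gamma_t=\gamma^*])_{t\le r}$. Thus a position has at most one key and at most $W$ queries, all determined by the last $W$ symbols.

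\emph{Links.} Suppose a query at $b$ is within squared distance $\tau r$ of an earlier key, whose left side begins at $a$. We then call $(a,b)$ a \key{link}. By the Cue Lemma, every link joins the two brackets of one node, and every anchored node is linked.

\emph{Skipping.} Call a position $i\le t$ \key{visible} at time $t$ if no link $(a,b)$ has $a\le i<b\le t$. List the symbols at the visible positions, replacing each linked closing bracket by the label of its node. The result is $x_1\dots x_t$ with some complete constituents contracted to their labels. Its last unmatched opening bracket is therefore the one at $\Top(t)$.

For $t<n$, let $\nu$ be the node opened at $\Top(t)$. Every proper descendant of $\nu$ that has begun by time $t$ has also ended by then. By the Skeleton Lemma, at most $W$ positions in $[\Top(t),t]$ are visible. Hence the last $W$ visible positions determine $\Top(t)$. They also determine the label of $\nu$ and the part of its rule produced so far. For $t=n$, we find no unmatched opening bracket and output 0.

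\emph{Implementation (a).} By attending $1,2,4,\dots$ positions back, each position collects its last $W$ symbols in $\lceil\log W\rceil$ layers. The next layer computes links: the score of a key is minus its smallest squared distance to a query at the attending position.

Put $\back(b)=a-1$ if $(a,b)$ is a link, and $\back(b)=b-1$ otherwise. Links do not cross, so the positions visible at time $t$ are $t,\back(t),\back^2(t),\dots$, continuing until 0 is reached. Suppose each position $t$ holds the first $2^j$ entries of this list and the pointer $\back^{2^j}(t)$. Attending to that pointer doubles the list. After $\lceil\log W\rceil$ such layers, each position holds its last $W$ visible positions. In total we use $2\lceil\log W\rceil+1=O(\log\log n)$ layers, and activations of $O(W\log n)$ bits.

\emph{Implementation (b).} Layer 1 reads the last $W$ symbols with $W$ heads. Layer 2 uses one head per query to find the nearest key. In layer 3, position $i$ attends to the leftmost $b>i$ that has a link $(a,b)$ with $a\le i$. Call this position $e(i)$, and put $e(i)=n+1$ if there is none. Then $i$ is visible at time $t$ exactly when $i\le t<e(i)$.

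Layer 4 has one head for each residue class modulo each of the first $\lceil W\log n\rceil+1$ primes. The head selects the rightmost visible position in its class. Let $i$ be among the last $W$ visible positions. Its differences from the others have at most $W\log n$ prime factors altogether, so one of our primes separates it from all of them. The corresponding head retrieves $i$.

These heads can all use dot products. In layer 2, the score of key $p$ for query $\xi$ is $2\langle\xi,p\rangle-\|p\|^2$, with a large penalty for positions without a key. Every other head selects a leftmost or rightmost position, subject to a condition on the key and at most two comparisons between a query integer and a key integer. Such a comparison splits into $O(\log n)$ equality tests on binary prefixes, and we use one head for each combination of tests. Equality is tested by a dot product of $\pm1$ vectors, and a small multiple of the position selects the leftmost or rightmost match. The positionwise maps run in polynomial time on $(\log n)^{O(1)}$ bits, so they have ReLU networks of size $(\log n)^{O(1)}$.

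\emph{Implementation (c).} For every fixed $k$, the number of ones among $n$ bits, capped at $\log^kn$, is computable in $\AC$ (Fagin et al., 1985). This gives the relative depths within every window of length $W$, and hence the unmatched brackets of the window and their ranks. Only finitely many frames and one continuation need to be recognized, so keys and queries are in $\AC$. Each squared distance is a sum of $r$ numbers from a fixed finite set, and is also computed by capped counts.

Links and visibility are then defined by quantifying over constantly many positions. Finally, $\Top(t)$ is the largest $i$ such that $[i,t]$ contains at most $W$ visible positions and, among these, opening brackets outnumber unlinked closing brackets. This again requires only capped counts.
\end{proof}

\subsection{Proving the Cue Lemma}

In this proof and the next, we work with the unconditioned tree. By Lemma~\ref{lem:length}, it suffices to show that the probability of having length at most $n$ and violating the conclusion is at most $n^{O(1)}e^{-\Omega(r)}$.

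To take union bounds, we number the nodes in preorder. Given that the $k$-th node exists, and given its label, its subtree is a fresh sample from the grammar. Call two nodes \key{unrelated} if neither lies in the subtree of the other. For such a pair, we number the second node with the descendants of the first skipped. The two subtrees are then independent fresh samples. A union bound thus costs a factor $n$ for nodes and $n^2$ for unrelated pairs.

\paragraph{Stage 1}
We first replace paths in the tree by a Markov chain, the \key{spine}. From label $A$, the spine chooses a rule together with one child, written $A\to(_A\,\beta B\,\gamma$. The probability of this choice is the probability of the rule times $v_B/v_A$. These numbers sum to 1 because $Mv=v$. The spine records the frame $(A,\beta B)$ and the continuation $\gamma$, and moves to $B$.

Along a path, the factors $v_B/v_A$ telescope. Hence, for any property of $\ell$-step paths that depends only on frames and continuations,
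\begin{equation}\label{eq:spine}
\E\big[\text{number of paths from the root with the property}\big]
\le\max_Av_A\cdot\Prob\big(\text{the spine has the property}\big).
\end{equation}
For pairs of paths in two independent trees, the same holds with two independent spines and the constant squared.

We need two facts about the spine. First, the next label is determined by the frame. So, given all frames, the continuations are independent, with laws $K(\cdot\mid f_t)$. Second, by (A1), the labels form an irreducible aperiodic finite chain. So there is $\lambda<1$ such that spines started at any two labels can be coupled to agree from step $t$ onwards, except with probability $O(\lambda^t)$. In the stationary spine, every frame has positive probability.

\paragraph{Stage 2}
We next show that every misalignment increases the expected distance by a fixed amount. As the grammar is cued, there is $\gamma^*$ for which $p(f)=K(\gamma^*\mid f)$ is not constant. Consider the stationary spine, indexed by $\mathbb Z$. Let $\xi_t=\mathbf 1[\gamma_t=\gamma^*]$ and $\sigma^2=\E[p(f_0)(1-p(f_0))]$. Conditioning on all frames gives, for every shift $\delta\in\mathbb Z$,
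\begin{equation}\label{eq:brier}
\E\big(\xi_0-p(f_\delta)\big)^2=\sigma^2+\Delta_\delta,
\qquad\text{where }\Delta_\delta=\E\big(p(f_0)-p(f_\delta)\big)^2.
\end{equation}
If $f_\delta$ is replaced by a frame from an independent stationary spine, the same identity holds with $\Delta_\infty=2\operatorname{Var}p(f_0)>0$.

By mixing, $\Delta_\delta\to\Delta_\infty$ as $|\delta|\to\infty$. Suppose that $\Delta_\delta=0$ for some $\delta\ne0$. By stationarity, $p(f_0)=p(f_{k\delta})$ almost surely for all $k$. This gives $\Delta_{k\delta}=0$ for all $k$, contradicting the limit. Therefore
\[
0<\Delta:=\inf_{\delta\ne0}\Delta_\delta\le\Delta_\infty.
\]

Choose $g$ with finite support and rational values in $[0,1]$, such that $\E|g(f_0)-p(f_0)|\le\Delta/32$. Replacing $p$ by $g$ changes the left side of (\ref{eq:brier}) by at most $\Delta/16$, for every $\delta$ including $\infty$. Choose a rational $\tau$ between $\sigma^2+\Delta/4$ and $\sigma^2+3\Delta/4$.

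\paragraph{Stage 3}
We now pass from expectations to all paths at once. Consider two segments of $\ell\le r$ steps in one of three configurations:
\begin{enumerate}
\item[(i)] both are the same initial segment of a spine;
\item[(ii)] they lie on one spine, one starting at its beginning and the other $\delta\ge1$ steps later;
\item[(iii)] they are initial segments of independent spines.
\end{enumerate}
In (ii), either segment may be the first argument of $D$. For any initial labels, the mean of the $t$-th term of $D$ is within $O(\lambda^t)$ of its stationary value. So $\E D\le\ell(\sigma^2+\Delta/16)+O(1)$ in case (i), and $\E D\ge\ell(\sigma^2+15\Delta/16)-O(1)$ in cases (ii) and (iii).

Regard $D$ as a function of the steps of the spine, treating the two spines in (iii) as one chain of pairs. Changing step $j$ changes $D$ by at most some $c_j\le2$, where $\sum_jc_j\le2r$. Reveal the steps in order. By the coupling in Stage 1, revealing step $i$ changes the conditional expectation of $D$ by $O(\sum_{j\ge i}c_j\lambda^{j-i})$. Each of these bounds is $O(1)$, and their sum is $O(r)$. Azuma's inequality gives
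\[
\Prob\big(|D-\E D|>\Delta r/16\big)\le2e^{-\Omega(r)},
\]
uniformly in $\ell$ and $\delta$.

Apply (\ref{eq:spine}) and take a union bound over starting nodes, lengths $\ell\le r$ and shifts $\delta\le n$. Outside an event of probability $n^{O(1)}e^{-\Omega(r)}$, a sentence of length at most $n$ has the following two properties. Every $r$-step path satisfies
\[
D(\pi,\pi)\le r(\sigma^2+\Delta/8)+O(1),
\]
which is at most $\tau r$ for large $n$. Moreover,
\begin{equation}\label{eq:false}
D(\pi,\pi')\ge\ell(\sigma^2+15\Delta/16)-\Delta r/16-O(1)
\end{equation}
for all paths of $\ell\le r$ steps that either start at unrelated nodes, or start at different nodes and lie on a common downward path.

Finally, let $\pi=(\nu_0,\dots,\nu_r)$ and $\pi'=(\nu'_0,\dots,\nu'_r)$ be any paths with $\nu_0\ne\nu'_0$. If these two nodes are unrelated, (\ref{eq:false}) applies directly. Otherwise, let $a$ be the last index for which one of $\nu_a,\nu'_a$ is an ancestor of the other. The first $a$ steps of both paths lie on the path from the root to the deeper of these two nodes. If $a<r$, the steps from $a+2$ onwards start at the unrelated nodes $\nu_{a+1}$ and $\nu'_{a+1}$. So at most two applications of (\ref{eq:false}) cover at least $r-1$ steps, and
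\[
D(\pi,\pi')\ge r(\sigma^2+13\Delta/16)-O(1)>\tau r
\]
for large $n$. This proves the Cue Lemma. \qed

\subsection{Proving the Skeleton Lemma}

Fix a node $\nu$, and count levels from $\nu$ downwards. We first bound the number of nodes in the top $d$ levels. Let $Z_a$ be the sum of $v_A$ over the labels of the nodes at level $a$. By (A3) and $Mv=v$, there is a constant $\kappa\ge1$ such that, for all sufficiently small $\theta\ge0$,
\[
\E\big[e^{\theta Z_{a+1}}\mid\text{labels at level }a\big]\le e^{(\theta+\kappa\theta^2)Z_a}.
\]
Start from $\theta=1/(4\kappa d)$. The first $d$ iterates of $u\mapsto u+\kappa u^2$ stay at most $2\theta$, because each adds at most $4\kappa\theta^2=\theta/d$. Hence $\E e^{\theta Z_a}=O(1)$ for $a\le d$. By Markov's inequality, all levels up to $d$ have at most $d^2$ nodes, except with probability $O(de^{-d/(4\kappa)})$.

Call a node at level $d$ \key{heavy} if its constituent is longer than $d^5$. Given the labels at level $d$, these events are independent, and each has probability $O(d^{-5/2})$ by Lemma~\ref{lem:length}. Among at most $d^2$ nodes, there are $r$ or more heavy ones with probability at most $O(d^{-1/2})^r$.

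By a union bound, we may assume for every $\nu$ that the top levels have at most $d^2$ nodes each, and that fewer than $r$ nodes are heavy. By (A3), we may also assume that every rule used in the sentence has length at most $r$. The rest of the argument is deterministic.

Call a symbol in the constituent of $\nu$ \key{light} if it lies outside all heavy constituents. Nodes above level $d$ write at most $d^3r$ symbols. The constituents at level $d$ that are not heavy contain at most $d^7$ symbols. So there are at most $2d^7$ light symbols.

Mark the heavy nodes and their ancestors, and let $m_a$ be the number of marked nodes at level $a$. Then
\[
0\le m_1\le m_{1+r}\le\dots\le m_{1+r^2}<r.
\]
The $r$ inequalities between consecutive terms $m_{1+jr}$ cannot all be strict. So $m_a=m_{a+r}$ for some $a\ge1$ with $a+r\le d$.

Each marked node $\mu$ at level $a$ then has exactly one marked descendant $\mu'$ at level $a+r$. All heavy constituents within $\mu$ lie within $\mu'$. Therefore both sides of the path from $\mu$ to $\mu'$ consist of light symbols, except possibly for the brackets of $\mu'$ itself. Both sides have length at most $2d^7+1\le W$, so $\mu$ is anchored.

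Every heavy constituent lies strictly inside one of these nodes $\mu$, and they are proper descendants of $\nu$. Only light symbols remain, which proves the lemma. \qed

\section{Results for Flat Grammars}\label{sec:flat}

We now show that the assumption of cues cannot be dropped for any admissible grammar.

\begin{thm}\label{thm:flat}
Let a flat admissible grammar be given, and let $n$ be sufficiently large. A hard attention transformer, causal or not, with
\[
(H\log n)^{L+3}\le n^{1/4}
\]
parses a random sentence of length $n$ with probability at most $1/n$. The same bound holds for every $\AC$ circuit family, for sufficiently large $n$.
\end{thm}

With polylogarithmically many heads, $\Omega(\log n/\log\log n)$ layers are thus required. This is close to the trivial upper bound: with unrestricted activations, $\lceil\log n\rceil$ layers suffice to copy each prefix into its last position.

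The reason for the lower bound is that a flat grammar has no use for its stack. Cut a sentence after every bracket into \key{chunks}, each consisting of some words followed by one bracket. After an opening bracket $(_A$, the distribution of the next chunk depends only on $A$. After a closing bracket other than the last, the parent's rule continues according to $K(\cdot\mid f)$. By flatness, the distribution of the next chunk then does not depend on the past at all.

This defines a Markov source $Q$ that starts with $(_S$ and runs forever. It has one state for each opening bracket, and one common state for all closing brackets. A sentence is the output of $Q$ up to the first time the brackets balance. In particular, for every sentence $x$ of length $n$,
\begin{equation}\label{eq:markov}
\Prob(x)=Q(\text{the first $n$ symbols are }x).
\end{equation}

By Lemma~\ref{lem:verify}, Theorem~\ref{thm:flat} follows from the next lemma.

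\begin{lemma}\label{lem:accept}
Let a flat admissible grammar be given. Consider a hard attention transformer with $(H\log n)^L\le n^{1/4}$, or a circuit from a fixed $\AC$ family. Suppose it accepts only strings with equally many opening and closing brackets. Then, for sufficiently large $n$, it accepts a random sentence of length $n$ with probability at most $1/n$.
\end{lemma}

In particular, an $\AC$ sublanguage of \textsc{1Dyck} contains at most a $1/n$ fraction of its words of length $n$, for large $n$. This should be compared with Corollary~\ref{cor:dyck}. We give two further consequences before proving the lemma. The first concerns both sides of the dichotomy.

\begin{corollary}\label{cor:predict}
For every admissible grammar, there is a causal hard attention transformer with one head and $O(\log\log n)$ layers that has the following property. On a random sentence of length $n$, with probability $1-n^{-\Omega(\log n)}$, it outputs the grammar's exact next-symbol distribution after every nonempty proper prefix. If the grammar is cued, it also detects the end of the sentence.
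\end{corollary}

\begin{proof}
The next-symbol distribution is determined by the label of the innermost open node and the part of its rule produced so far. For a cued grammar, the parser of Theorem~\ref{thm:cued}(a) computes both, and it detects the end when $\Top(t)=0$.

For a flat grammar, the distribution is determined by the last bracket and the words since that bracket. By (A3) and Lemma~\ref{lem:length}, with the stated probability all rules used have length at most $r$. It then suffices to collect the last $r$ symbols.
\end{proof}

The second consequence shows that the depth in Theorem~\ref{thm:cued}(a) is nearly optimal.

\begin{corollary}\label{cor:optimal}
A causal hard attention transformer with a constant number of heads needs $\Omega(\log\log n/\log\log\log n)$ layers to parse a random sentence of length $n$ from the \textsc{2Dyck} grammar with probability above $1/n$.
\end{corollary}

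\begin{proof}
Let $m$ be the largest even integer at most $\frac14\log n$, and suppose that $(H\log m)^{L+3}\le m^{1/4}$. Fix a nonempty proper prefix $y$ of a sentence, with $|y|+m\le n$. By causality, the activations on $y$ are constants. For each head, the best position in $y$ is thus a function of the attending activation, and $f^{act}$ can compare it with the best position after $y$. So the next $m$ positions form a transformer of their own, with $L$ layers and $H$ heads.

Shift its outputs by $|y|$, reading outputs at most $|y|$ as 0. By Theorem~\ref{thm:flat}, it fails on some sentence $w(y)$ of length $m$ from the \textsc{1Dyck} grammar. The original transformer therefore makes an error on $yw(y)$.

Under the unconditioned \textsc{2Dyck} grammar, $w(y)$ follows $y$ with probability at least $4^{-m}\ge n^{-1/2}$. Apply this to consecutive blocks of $m$ symbols. The probability that a sentence has length $n$ and is parsed correctly is at most $(1-n^{-1/2})^{\lfloor(n-1)/m\rfloor}$. After dividing by the bound of Lemma~\ref{lem:length}, this is below $1/n$. Success therefore requires $(H\log m)^{L+3}>m^{1/4}$, which gives the claim.
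\end{proof}

We turn to the proof of Lemma~\ref{lem:accept}. A \key{$q$-restriction} leaves each Boolean variable free with probability $q$, independently, and fixes the others to uniformly random values. We use H\aa stad's (1986) switching lemma for canonical decision trees (see Thapen, 2022), in the following form. There is an absolute constant $C\ge1$ with this property. Take any ordered list of conjunctions, each with at most $w$ literals, and apply a $q$-restriction. Except with probability $(Cqw)^s$, the first satisfied conjunction is then determined by a decision tree of depth at most $s$.

\begin{lemma}\label{lem:restrict}
Consider a hard attention transformer on $N$ positions, in which each layer-0 activation depends on at most one Boolean variable. Let $s\ge1$ be an integer and $q=(8C^2(H+1)s^2)^{-L}$. After a $q$-restriction, every layer-$L$ activation has a decision tree of depth at most $s$, except with probability $LN(H+1)2^{-s}$.
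\end{lemma}

\begin{proof}
Suppose the activations of some layer have trees of depth at most $s$, as they do in layer 0. Fix a position, a head, and one of the at most $2^s$ values $z$ of the activation at that position. List all pairs consisting of a position the head may attend to and a leaf of its tree. Order them by decreasing score against $z$, breaking ties by position. Each leaf is a conjunction of at most $s$ literals, and the first satisfied one determines what the head returns.

Apply a $1/(4Cs)$-restriction. All these lists acquire trees of depth at most $s$, except with probability $NH2^s4^{-s}$. Each activation in the next layer then has a tree of depth at most $(H+1)s$.

Regard the leaves of each such tree as a list of conjunctions, and apply a further $1/(2C(H+1)s)$-restriction. All depths return to at most $s$, except with probability $N2^{-s}$. Repeating these two steps for each layer proves the lemma.
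\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:accept}]
Let the \key{height} of a string be its number of opening brackets minus its number of closing brackets. A \key{loop} is a string that ends in a closing bracket and that $Q$ can emit directly after a closing bracket. Concatenations of loops are loops.

The continuation after the last child of a rule gives a loop of height $-1$. There is also a loop of positive height. Indeed, by (A2), the bracket following a closing bracket can be an opening one. By (A1), the bracket following any opening bracket can also be an opening one. So $Q$ can open at least two brackets and then continue until it first closes one. Taking suitable powers of these two loops, we obtain loops $u,u'$ with the same length $\ell$ and different heights.

After the first closing bracket, divide the output of $Q$ into \key{rounds}. A round is the shortest stretch of at least $\ell$ symbols that ends in a closing bracket. Rounds are independent and identically distributed. Their lengths have exponential tails, as does the length of the initial stretch. This follows from (A3), together with the fact that a closing bracket is reachable from each of the finitely many states.

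Both $u$ and $u'$ occur as rounds with probability at least some $\varepsilon>0$. So we can generate a round as follows. With probability $2\varepsilon$, declare it a \key{slot}, to be filled with $u$ or $u'$ according to a fair bit. Otherwise, draw it from the remaining distribution. By Chernoff bounds, the first $n$ symbols contain $\Omega(n)$ complete slots, except with probability $e^{-\Omega(n)}$.

Assume this holds, and condition on everything except the bits of these slots. Each input symbol now depends on at most one fair bit, and flipping any bit changes the height of the input.

Apply Lemma~\ref{lem:restrict} with $N=n$ and $s=\lceil10\log n\rceil$. For large $n$ we have $8C^2(H+1)s^2\le(H\log n)^3$, and so $q\ge n^{-3/4}$. Except with probability $O(n^{-7})$, more than $s$ bits remain free and the acceptance decision has a tree of depth at most $s$. In that case no leaf can accept. Every leaf leaves some free bit unread, so it contains two inputs of different heights.

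A random restriction followed by a uniform assignment to the free bits is a uniform assignment. Hence the transformer accepts the first $n$ symbols of $Q$ with probability $O(n^{-7})$. By (\ref{eq:markov}) and Lemma~\ref{lem:length}, it accepts a random sentence of length $n$ with probability $O(n^{-11/2})$, which is below $1/n$.

A circuit of depth $L$ with $N$ gates can be viewed as a one-head transformer with one position per gate. An OR gate attends to a true input if it has one, and an AND gate attends to a false input if it has one. For constant $L$ and polynomial $N$, the same proof applies with a sufficiently large $s=O(\log n)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Random words of \textsc{1Dyck} and \textsc{2Dyck} have exactly the same distribution of tree shapes. Nonetheless, a one-head parser needs almost logarithmic depth for the first and only doubly logarithmic depth for the second. Depth of embedding therefore does not by itself determine how hard typical sentences are for hard attention. Within our class, the deciding factor is whether the two ends of a constituent carry information about each other.

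This offers an answer to the question raised by Hahn (2020). The dependence that makes a tree useful for prediction also makes it recoverable by lookup. Where that dependence is absent, the tree is hard to find, but Corollary~\ref{cor:predict} shows that only the end of the sentence is at stake.

The mechanism resembles cue-based retrieval in models of human sentence processing (Lewis and Vasishth, 2005). People find embedded clauses easier when the noun phrases involved are dissimilar (Gordon et al., 2001). The \textsc{Dyck} languages show an extreme form of this contrast, and the errors forced in Corollary~\ref{cor:optimal} occur in stretches where all brackets have the same type.

Our results have several limits. They concern what transformers can represent, and do not show that training finds these solutions. The models grow with $n$, although slowly, and Corollary~\ref{cor:optimal} shows that some growth is unavoidable for causal parsers. We have not optimized the window length $W$, so the constructions improve on the trivial logarithmic depth only at lengths far beyond practical ones. Finally, brackets and labels are visible in our sentences, as they are in markup and treebanks. Extending the dichotomy to hidden labels, reducible grammars, or unbracketed text remains open.

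\section{Conclusion}

We classified admissible bracketed grammars by how many layers of hard attention are needed to parse their typical sentences. With one head, cued grammars need only $O(\log\log n)$ layers, while flat grammars need $\Omega(\log n/\log\log n)$. In both cases, $O(\log\log n)$ layers give exact next-symbol distributions inside typical sentences, with no bound on the depth of recursion.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt}\small
\item I. Bar-On and U. Vishkin. 1985. Optimal parallel generation of a computation tree form. \emph{ACM TOPLAS}, 7(2).
\item P. Barcel\'o, A. Kozachinskiy, A. W. Lin, and V. Podolskii. 2024. Logical languages accepted by transformer encoders with hard attention. In \emph{ICLR}.
\item D. A. M. Barrington and J. Corbett. 1989. On the relative complexity of some languages in $\mathrm{NC}^1$. \emph{Information Processing Letters}, 32.
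\item P. Beame and J. H\aa stad. 1989. Optimal bounds for decision problems on the CRCW PRAM. \emph{Journal of the ACM}, 36(3).
\item N. G. de Bruijn, D. E. Knuth, and S. O. Rice. 1972. The average height of planted plane trees. In \emph{Graph Theory and Computing}. Academic Press.
\item R. Fagin, M. Klawe, N. Pippenger, and L. Stockmeyer. 1985. Bounded-depth, polynomial-size circuits for symmetric functions. \emph{Theoretical Computer Science}, 36.
\item P. Flajolet and R. Sedgewick. 2009. \emph{Analytic Combinatorics}. Cambridge University Press.
\item P. C. Gordon, R. Hendrick, and M. Johnson. 2001. Memory interference during language processing. \emph{Journal of Experimental Psychology: Learning, Memory, and Cognition}, 27(6).
\item M. Hahn. 2020. Theoretical limitations of self-attention in neural sequence models. \emph{TACL}, 8:156--171.
\item Y. Hao, D. Angluin, and R. Frank. 2022. Formal language recognition by hard attention transformers: Perspectives from circuit complexity. \emph{TACL}, 10:800--810.
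\item J. H\aa stad. 1986. Almost optimal lower bounds for small depth circuits. In \emph{STOC}.
\item K. Inaba. 2026. Average-case parsing of unambiguous context-free grammars. arXiv:2611.38865.
\item S. Jerad, A. Svete, S. Hao, R. Cotterell, and W. Merrill. 2026. Context-free recognition with transformers. arXiv:2601.01754.
\item T. Kurtz, R. Lyons, R. Pemantle, and Y. Peres. 1997. A conceptual proof of the Kesten--Stigum theorem for multi-type branching processes. In \emph{Classical and Modern Branching Processes}. Springer.
\item R. L. Lewis and S. Vasishth. 2005. An activation-based model of sentence processing as skilled memory retrieval. \emph{Cognitive Science}, 29(3).
\item G. Miermont. 2008. Invariance principles for spatial multitype Galton--Watson trees. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 44(6).
\item E. Mossel and N. Ross. 2019. Shotgun assembly of labeled graphs. \emph{IEEE Transactions on Network Science and Engineering}, 6(2).
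\item V. Nandakumar, Q. Qu, P. Thebe, S. Khachariya, and T. Liu. 2026. An expressivity analysis of hierarchical modelling in deep transformers via bounded-depth grammars. arXiv:2606.17522.
\item J. T. Parley, F. Cagnetta, and M. Wyart. 2026. Deep networks learn to parse uniform-depth context-free languages from local statistics. arXiv:2602.06065.
\item G. Pitsch and E. Sch\"omer. 1991. Optimal parallel recognition of bracket languages on hypercubes. In \emph{STACS}.
\item N. Thapen. 2022. Notes on switching lemmas. arXiv preprint.
\item S. Yao, B. Peng, C. Papadimitriou, and K. Narasimhan. 2021. Self-attention networks can process bounded hierarchical languages. In \emph{ACL}.
\end{list}

\end{document}
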